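# How Many Bits Is the Right to Choose Worth? Universal Spying Rates for Divide and Choose

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide and choose often favors the chooser, while spying on the chooser helps the cutter. Delgosha and Gohari measured spying by an information rate and gave an example in which the two effects cancel at one rate. We ask whether a single rate puts a selfish cutter at least level with the chooser, for every number of items and every finitely supported prior on additive valuations.

Suppose first that the spy knows the cutter's valuation. If the cutter may attach side payments to the pieces, we determine the least such rate exactly. It is an explicit constant $R^*$ between $2.006$ and $2.17$ bits per game. For divisible items without payments, the least such rate lies between $5.7$ and $29$ bits.

Next we consider a spy who does not know the cutter's valuation, with independent valuations and divisible items. With payments, the chooser's surplus at rate $R$ is at most an $O((\log R/R)^{1/6})$ fraction of the cutter's. Without payments, it exceeds hers by at most such a fraction.

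## 1 Introduction

Alice cuts a cake in two and Bob picks a piece. Bob may receive much more than half by his own valuation, since Alice does not know where he is indifferent. Information about Bob lets her recover some of this excess. It is therefore natural to measure the right to choose by the amount of information that compensates for it. Describing Bob's valuation can take arbitrarily many bits, and one might expect the compensating amount to be unbounded too. We show that in several versions of the game it is bounded by an absolute constant.

### 1.1 The chooser's advantage

Divide and choose with side payments is used to dissolve partnerships. McAfee [1] and Morgan [2] found that it favors the chooser in symmetric models with private and common values, respectively. Tucker-Foltz and Zeckhauser [3] study a Bayesian cutter with many goods and compare the two roles. In these works the cutter's information is fixed.

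Khoroshilov [4] studies efficiency when one partner learns the other's valuation with some probability. Brânzei and Phillips [5] study how fast a cutter can learn her full-information gain in repeated play. In monopoly pricing, Tekdir [6] shows that consumer surplus need not be monotone in the seller's cost of information.

### 1.2 Motivation: the advantage measured in bits

The closest work is that of Delgosha and Gohari [7]. They characterize the gains achievable when Alice spies at rate $R$, and call a rate equitable if her selfish use of it equalizes the two gains. They compute this difference of gains in examples with two items and two admissible divisions. Bob's gain can rise, fall and rise again with $R$, and they find no general pattern in it.

We ask: *is there a spying rate beyond which cutting is at least as good as choosing, whatever the cake and the prior?* We know of no earlier bound that is uniform over priors. Our starting point is that, with side payments and a spy who knows Alice's valuation, Bob's surplus is bounded by a constant times the *derivative* of Alice's gain.

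### 1.3 Our Contributions

Valuations are additive and priors have finite support. A party's *surplus* is its gain minus $1/2$. The spy is *briefed* if he knows Alice's valuation and *blind* otherwise. The spy of [7] is blind, and the two notions agree when Alice's valuation is fixed.

**Briefed spying with side payments:** For any compact set of admissible pieces, Bob's surplus at rate $R$ is at most $2.17/R$ times Alice's. We find the exact least rate $R^*$ beyond which Bob is never ahead. Two bits fall just short.

**Briefed spying without payments:** For divisible items, $29$ bits always suffice and $5.7$ bits do not.

**Blind spying:** For independent valuations and divisible items, a universal rate also exists when payments are allowed. Without payments, Bob's lead is at most a vanishing fraction of Alice's surplus. If the admissible pieces are restricted, there is no universal rate, even with payments.

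We do not determine the exact constant without payments. We also do not treat blind spying with dependent valuations, or one-shot messages of fixed length.

### 1.4 Notation and organization of the paper

Rates are in bits in Sections 1–4 and in nats in Sections 5 and 6. We write $z^+=\max(z,0)$. Section 2 gives the model, and Sections 3 and 4 state the results. The proofs are in Sections 5 and 6.

## 2 The Model

A valuation is a probability vector on $m$ items. The valuations $(V_A,V_B)$ have a finitely supported joint law. A piece $x\in[0,1]^m$ is worth $v\cdot x$ under valuation $v$.

In the *plain game*, Alice divides the cake into any two pieces $x$ and $\mathbf 1-x$. In the *game with side payments*, there is a nonempty compact set $\mathcal X\subseteq[0,1]^m$ of admissible pieces, closed under $x\mapsto\mathbf 1-x$. A division is then a pair $d=(x,c)\in\mathcal X\times\mathbb R$, and whoever takes $x$ is paid $c$ by the other party. The two shares are worth $v\cdot x+c$ and $1-v\cdot x-c$. In the plain game $c=0$.

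Bob takes his preferred share. When indifferent, he leaves Alice the one she prefers.

For valuations $a$ and $b$, put
$$p=\tfrac12-a\cdot x-c,\qquad W=(b-a)\cdot x .$$
We call $p$ the *price*, and name the shares so that $p\ge0$. Bob *accepts* if $W\ge p$. His surplus is $|W-p|$, and Alice's is
$$u=\begin{cases}p& W\ge p,\\ -p& W<p.\end{cases}\tag{1}$$
The two surpluses add up to $\pm W$. If the shares are named so that $p<0$, then (1) is still a lower bound on Alice's surplus. A division of price zero is called *safe*, and one is always available.

**Definition 1.** A *briefed strategy* is a finitely supported random division $D$, jointly distributed with $(V_A,V_B)$. Its rate is $I(V_B;D|V_A)$. A *blind strategy* is a finitely supported pair $(U,D)$ satisfying the Markov chains $V_A\to V_B\to U$ and $V_B\to(V_A,U)\to D$. Its rate is $I(V_B;U|V_A)$.

By [7, Theorem 2], blind strategies describe the rates and gains achievable over many independent games, for any finite list of divisions. Applying that theorem with the spy observing $(V_A,V_B)$ gives the same meaning to briefed strategies.

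**Definition 2.** Fix the game and the kind of spy. Let $A(R)$ be Alice's largest expected surplus at rate at most $R$. A strategy of rate at most $R$ that attains it is *selfish at rate $R$*. For such a strategy, $B$ denotes Bob's expected surplus and $\Delta=B-A(R)$.

The maximum exists because finitely many divisions contain a best response to every belief. For each $a$, it suffices to take a safe division and, for each nonempty set of Bob's valuations, a highest-priced division that they all accept, if there is one. The function $A$ is nonnegative and nondecreasing, and it is concave by time sharing.

## 3 Briefed Spying

### 3.1 With side payments

For $\theta,y\in(0,1)$, let
$$N=\frac{\theta+y}{1+\theta y},\qquad \Phi(z)=\ln(1+z)-\frac{1-N}{2}\ln(1-z^2),$$
$$F(\theta,y)=\frac{\Phi(\theta)}{\theta}+\theta\,\Phi(y)+\frac{\theta y}{1+\theta y}\ln\frac1{\theta y}+\ln N .\tag{2}$$
Put $F^*=\sup F$ and $R^*=F^*/\ln2$.

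**Theorem 1.** *Consider the game with side payments and a briefed spy. Let $R>0$, and let $\lambda$ be any supergradient of $A$ at $R$. Every selfish strategy at rate $R$ satisfies:*

*(a) $B\le\frac{3}{2\ln2}\lambda$, and hence $B\le 2.17\,A(R)/R$.*

*(b) $\Delta\le(R^*-R)\lambda$, and hence $\Delta\le0$ whenever $R\ge R^*$.*

*The constant $R^*$ cannot be lowered:*

*(c) We have $2.006<R^*<2.17$. For each $R\in[2.006,R^*)$, there is an instance with $V_A$ constant and $\mathcal X$ finite in which every selfish strategy at rate $R$ has $\Delta>0$.*

*Remark 1.* Rough numerical evaluation suggests $R^*\approx2.008$, attained near $(\theta,y)=(0.65,0.98)$. We do not use this value.

The proof is in Section 5.2.

### 3.2 Without side payments

Without money, Alice can reduce Bob's surplus by trimming his piece. This earns her little when the piece is nearly worthless to her, so the argument for Theorem 1 is no longer enough. However, the union of two such pieces is also nearly worthless to her. This limits the information that she spends on telling them apart.

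**Theorem 2.** *Consider the plain game and a briefed spy.*

*(a) If $R\ge29$, every selfish strategy at rate $R$ has $\Delta\le0$.*

*(b) For each $0<R\le5.7$, there is an instance in which every selfish strategy at rate $R$ has $\Delta>0$.*

The proof is in Section 5.3.

## 4 Blind Spying

A blind spy must serve all of Alice's valuations with one message, although each may call for a different cut. For divisible items this is possible at a rate that does not depend on how many valuations she has.

**Theorem 3.** *There are absolute constants $C$ and $R_0$ with the following property. Let $V_A$ and $V_B$ be independent, let $R\ge R_0$, and put $\varepsilon_R=C(\log R/R)^{1/6}$. Every selfish blind strategy at rate $R$ satisfies:*

*(a) $B\le\varepsilon_RA(R)$ in the game with side payments and $\mathcal X=[0,1]^m$. In particular, $\Delta\le0$ beyond an absolute rate.*

*(b) $\Delta\le\varepsilon_RA(R)$ in the plain game.*

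Unlike Theorem 1, part (a) does not extend to general $\mathcal X$.

**Proposition 1.** *For every $R>0$, there is a game with side payments, finite $\mathcal X$ and independent valuations in which every selfish blind strategy at rate $R$ has $\Delta>0$.*

Both proofs are in Section 6.

## 5 Proofs for Briefed Spying

### 5.1 Some lemmas

Let $\lambda\ge0$ be a supergradient of $A$ at $R$, now per nat. Then $\lambda R\le A(R)$. A selfish strategy maximizes $\mathbb Eu-\lambda I(V_B;D|V_A)$, and so does this conditionally on each value of $V_A$. If $\lambda>0$, its rate is exactly $R$.

Conversely, suppose that for some $\lambda>0$ a maximizer has rate exactly $R$. Then it is selfish at rate $R$, and every selfish strategy at that rate is a maximizer.

Fix $V_A=a$ and $\lambda>0$, and let $\mu$ be the conditional law of $V_B$. For a finitely supported law $q$ on divisions and a measure $\nu$ on Bob's valuations, put
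$$Z_q(b)=\sum_dq(d)e^{u(b,d)/\lambda},\qquad \Lambda(d)=\sum_b\nu(b)e^{u(b,d)/\lambda},\qquad N=\sum_b\nu(b).$$
Call $d$ *tight* if $\Lambda(d)=1$. The next lemma is the standard optimality condition of rate-distortion theory [8] and rational inattention [9]. We include a proof.

**Lemma 1.** *(a) Suppose a strategy maximizes $\mathbb Eu/\lambda-I(V_B;D)$. Let $q$ be the law of $D$, and let $\nu=\mu/Z_q$. Then*
$$P(b|d)=\nu(b)e^{u(b,d)/\lambda}\ \text{ on the support of }q,\qquad \Lambda(d')\le1\ \text{ for all }d'.\tag{3}$$
*Moreover $N\le1$ and $\mathbb Eu/\lambda-I(V_B;D)=\mathbb E\ln Z_q\ge-\ln N$.*

*(b) Conversely, suppose $\Lambda\le1$ everywhere, $q$ is supported on tight divisions, and $\mu=\nu Z_q$. Then the joint law $q(d)\nu(b)e^{u(b,d)/\lambda}$ is a maximizer. Every maximizer uses only tight divisions and has the posteriors in (3).*

*Proof.* (a) By Gibbs' inequality the objective is at most $\mathbb E\ln Z_q$, with equality only if $P(d|b)=q(d)e^{u/\lambda}/Z_q(b)$. For any $q'$, the kernel of this form achieves at least $\mathbb E\ln Z_{q'}$, because
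$$I(V_B;D)\le\mathbb E\ln\frac{P(D|V_B)}{q'(D)}.\tag{4}$$
So the maximizer has this form, and $q$ maximizes $\mathbb E\ln Z_q$. Differentiating toward the point mass at $d'$ gives $\Lambda(d')\le1$. A safe $d'$ gives $N\le1$. The last inequality is the log-sum inequality.

(b) The objective of any strategy equals
$$\mathbb E\ln\frac{\mu}{\nu}-\sum_dP(d)\sum_bP(b|d)\ln\frac{P(b|d)}{\nu(b)e^{u(b,d)/\lambda}} .$$
The inner sum is at least $-\ln\Lambda(d)\ge0$. It vanishes exactly when $d$ is tight and has the stated posterior. ∎

For $d$ in the support of $q$ and any $d'$, condition (3) gives
$$\mathbb E\big[e^{(u(V_B,d')-u(V_B,d))/\lambda}\,\big|\,D=d\big]\le1.\tag{5}$$

For the rest of this subsection we measure values in units of $\lambda$. A division of price $w>0$ has $\Lambda\le1$ exactly when the accepting valuations have $\nu$-mass at most
$$\varphi(w)=\frac{1-Ne^{-w}}{e^w-e^{-w}}=\frac1{e^w+1}+\frac{1-N}{e^{2w}-1}.$$
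It is tight exactly when equality holds. In that case Bob accepts with posterior probability $e^w\varphi(w)$, so Alice's conditional surplus $\alpha_w$ satisfies
$$w\tanh(w/2)\le\alpha_w\le w.\tag{6}$$

Call a measure $\nu$ on $\mathbb R$ of mass $N\le1$ *feasible* if
$$\nu(W\ge w)\le\varphi(w)\quad\text{and}\quad\nu(W\le-w)\le\varphi(w)\qquad\text{for all }w>0.\tag{7}$$
Bob's conditional surplus at a tight price $p$ is
$$\beta(\nu,p)=e^p\int(W-p)^+d\nu+e^{-p}\int(p-W)^+d\nu .$$
The measure that maximizes it makes a continuum of prices tight. It is analogous to the extremal markets of Bergemann, Brooks and Morris [10].

**Lemma 2.** *(a) Let $\nu$ be feasible. Suppose that $p>0$ and $\nu(W\ge p)=\varphi(p)$, or that $p=0$ and $N=1$. Then $\beta(\nu,p)+\ln N\le F^*$.*

*(b) Let $\theta,y\in(0,1)$, $p=-\ln\theta$, $N=(\theta+y)/(1+\theta y)$ and $\delta>0$. For all large $K$ there is a finitely supported feasible $\nu_0$ of mass $N$ with*
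$$\beta(\nu_0,p)+\ln N\ge F(\theta,y)-\delta,$$
*whose only equalities in (7) are in the upper tail at $w=p$ and $w=K$. There is also such a measure whose only equality is in the upper tail at $p$.*

*(c) $F^*>1.3907$, and $F(\theta,y)<1.39$ whenever $\theta\le1/4$.*

*Proof.* (a) Let $p>0$. Put $\theta=e^{-p}$, $f=\varphi(p)$, $n=N-f$ and $y=n\theta/f$. Since $f/\theta+n\theta=1$,
$$f=\frac{\theta}{1+\theta y},\qquad n=\frac y{1+\theta y},\qquad 1-N=\frac{(1-\theta)(1-y)}{1+\theta y}.$$
Thus $0\le y\le1$. Also $\int_{-\ln z}^\infty\varphi=\Phi(z)$. Bounding $\nu(W<w)$ by $n$ on $[\ln y,p]$, and using (7) elsewhere, gives
$$\beta=\frac1\theta\int_p^\infty\nu(W\ge w)\,dw+\theta\int_{-\infty}^p\nu(W<w)\,dw\le\frac{\Phi(\theta)}\theta+\theta\Big(n\ln\frac1{\theta y}+\Phi(y)\Big).\tag{8}$$
The right side is $F(\theta,y)-\ln N$, read as a limit when $y\in\{0,1\}$. If $p=0$ and $N=1$, then $\beta\le2\int_0^\infty\varphi=2\ln2$, which is the limit of $F$ at $(1,1)$.

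(b) Substitution gives $\varphi(p)=f$ and $\varphi(-\ln y)=n$. Let $\nu^*$ have upper tail $\varphi(w)$ for $w\ge p$, lower tail $\varphi(w)$ for $w\ge-\ln y$, and no other mass. It is feasible, has mass $N$, and gives equality in (8).

Push $\nu^*$ forward by a map $g$ of finite range such that:

- $g(W)=K$ for $W\ge K$;
- $p\le g(W)\le p+(1-\epsilon)(W-p)$ for $p\le W<K$;
- $(1-\epsilon)W\le g(W)\le0$ for $W<0$.

Since $\varphi$ is strictly decreasing, only the two stated equalities remain. Taking $K$ large, $\epsilon$ small and the rounding fine makes $\int|g(W)-W|\,d\nu^*$ arbitrarily small. For the second measure, move the atom at $K$ slightly down.

(c) At $\theta=3/5$ and $y\to1$, the function $F$ tends to $\frac53\ln\frac85+\frac35\ln2+\frac38\ln\frac53>1.3907$.

Now let $\theta\le1/4$. The contribution $-(1-N)\ln(1-\theta^2)/(2\theta)$ is at most $1-N\le-\ln N$. Also $1-N\le1-y$. Hence
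$$F\le\Big(\frac{\ln(1+\theta)}\theta+\theta\ln2\Big)+\frac{\theta y}{1+\theta y}\ln\frac1{\theta y}+\frac{1-y}8\ln\frac1{1-y}.$$
The first two terms increase in $\theta$ and $\theta y$, respectively, on $(0,1/4]$. So $F\le4\ln\frac54+\frac14\ln2+\frac15\ln4+\frac1{8e}<1.39$. ∎

### 5.2 Proof of Theorem 1

If $\lambda=0$, Alice almost surely attains her full-information surplus $\max_{x\in\mathcal X}|W|$. Then $B=0$, and (a) and (b) hold. So let $\lambda>0$, and measure values in units of $\lambda$.

**Part (a).** Condition on $V_A=a$ and $D=d$, and put $X=W-p$. Apply (5) with the price raised by $z>0$, and with the price lowered by $z$:
$$e^zP(X\ge z)+e^{-z}P(X<0)\le1,\qquad e^zP(X<-z)+e^{-z}P(X\ge0)\le1 .$$
Adding gives $P(|X|>z)\le2e^{-z}-e^{-2z}$. Hence $\mathbb E|X|\le3/2$. Averaging and converting to bits proves (a).

**Part (b).** Condition on $V_A=a$. Alice may offer either piece of a division at any price. So (3) implies that, for each division she uses, the image of $\nu$ under $W$ is feasible and the price is tight. By Lemmas 2(a) and 1(a), Bob's conditional surplus is at most
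$$F^*-\ln N\le F^*+\mathbb E[u|V_A=a]-I(V_B;D|V_A=a).$$
Averaging over $a$ proves (b).

**Part (c).** Lemma 2(c) gives $R^*>2.006$. Since $2.006\ln2>1.39$, it suffices to treat $1.39<R<F^*$ in nats. Choose $(\theta,y)$ with $F(\theta,y)>R$. By Lemma 2(c), $p=-\ln\theta<\ln4<R$. Take $\nu_0$ from Lemma 2(b), with $\delta=(F(\theta,y)-R)/2$ and equalities at $p$ and a large $K$.

There are $2k$ items, and Alice values them equally. Bob's valuation is indexed by $(W_1,\dots,W_k)\in(\operatorname{supp}\nu_0)^k$:
$$b_{2i-1}=\frac1{2k}+\lambda W_i,\qquad b_{2i}=\frac1{2k}-\lambda W_i .$$
Here $\lambda>0$ is small enough to keep these numbers positive. The admissible pieces are the single odd-numbered items and their complements.

Let $\nu=N(\nu_0/N)^{\otimes k}$. Since $N<1$, the tight divisions are exactly the odd-numbered items offered at price $p$ or $K$. Let $q$ choose the item uniformly, with price $K$ with probability $\rho$ and price $p$ otherwise. Take $\mu=\nu Z_q$ as the prior. By Lemma 1, this gives a maximizer of rate
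$$(1-\rho)\alpha_p+\rho\alpha_K-\mathbb E_\mu\ln Z_q .$$

Under $\nu/N$, the variable $Z_q$ is an average of $k$ independent variables in $[e^{-K},e^K]$, each of mean $1/N$. Hence
$$\mathbb E_\mu\ln Z_q=N\,\mathbb E_{\nu/N}[Z_q\ln Z_q]\to-\ln N\qquad(k\to\infty),$$
uniformly in $\rho$. By (6), $\alpha_p+\ln N<R<\alpha_K+\ln N$ for large $K$. So for large $k$, some $\rho$ makes the rate exactly $R$.

Every selfish strategy at rate $R$ is then a maximizer, and Alice's surplus is $R-\ln N+o(1)$. By Lemma 1(b) and (6), such a strategy uses price $K$ with probability $O(1/K)$ and price $p$ otherwise. Bob's surplus is therefore at least
$$(1-O(1/K))\,(R-\ln N+\delta).$$
This exceeds Alice's when $K$, and then $k$, are large.

Finally, these examples and part (a) give $R^*\le3/(2\ln2)<2.17$. ∎

### 5.3 Proof of Theorem 2

#### 5.3.1 The upper bound

Since $29\ln2>20$, assume $R\ge20$ nats.

If $\lambda=0$, Alice almost surely attains her full-information surplus, which is nonnegative. Whenever Bob's surplus is positive, his piece must be worthless to her, since otherwise she could trim it. Her gain is then $1$. Hence $\Delta\le0$.

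Let $\lambda>0$. Since $\lambda R\le1/2$, we have $L:=1/(2\lambda)\ge20$. Condition on $V_A=a$ and apply Lemma 1(a). For a piece $x$ in the support of $q$, put
$$\tau=a\cdot x/\lambda\in[0,L],\qquad p=\lambda(L-\tau).$$
Let $S_x$ be the set of valuations that accept $x$, and put $\pi_x=P(S_x|x)$. Let $\alpha_x$ and $\beta_x$ be the conditional surpluses of Alice and Bob.

Let $x_0$ be a piece in the support with the least $\tau$, with corresponding $\tau_0,S_0,\pi_0$. Define
$$r_x=p\,P(S_x\setminus S_0\,|\,x).$$

**Step 1: Alice's surplus.** By (3), $1-\pi_x\le Ne^{-p/\lambda}\le e^{-p/\lambda}$. So
$$\alpha_x\ge p-2pe^{-p/\lambda}\ge p-0.74\lambda.\tag{9}$$

**Step 2: trimming.** For $0<z\le1/2$, apply (5) to the piece $(1-z)x$. This gives
$$P\Big(V_B\cdot x\ge\frac1{2(1-z)}\,\Big|\,x\Big)\le e^{-\tau z}.$$
The same argument applies to $\mathbf 1-x$, which is worth at least $\lambda L$ to Alice. Integrating both tails,
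$$\beta_x\le\psi(\tau)+\psi(L),\qquad\psi(\tau)=\int_0^{1/2}\frac{e^{-\tau z}}{2(1-z)^2}\,dz.\tag{10}$$

The function $\psi$ is convex and $\psi(0)=1/2$. Since $(1-z)^{-2}\le e^{3z}$ on $[0,1/2]$, we have $\psi(L)\le1/(2L-6)<1.18\lambda$.

The probability density $(1-z)^{-2}$ on $[0,1/2]$ has mean $1-\ln2$. With the chord bound $e^{-\tau z}\le1-2z(1-e^{-\tau/2})$, this gives
$$\psi(\ln2)\le\tfrac12-(1-\ln2)(1-2^{-1/2})<\tfrac5{12}.$$

**Step 3: unions.** Suppose $\tau\le\ln2$. The coordinatewise maximum of $x$ and $x_0$ is accepted on $S_x\cup S_0$, and its price is at least $\lambda(L-\tau-\tau_0)$. So $\nu(S_x\cup S_0)\le e^{\tau+\tau_0-L}$, whereas $\nu(S_0)=\pi_0e^{\tau_0-L}$. Therefore
$$P(S_x\setminus S_0|x)\le e^{\tau_0-\tau}(e^\tau-\pi_0)\le e^\tau-1+2e^{-L}.$$
In particular, $r_x\le(e^\tau-1)/2+e^{-L}$.

**Step 4: a bound for every piece.** We claim that
$$\beta_x-\alpha_x+r_x/6\le3.1\lambda.\tag{11}$$
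For $\tau\le\ln2$, the left side is at most
$$\Big[\psi(\tau)+\frac{e^\tau-1}{12}-\frac12\Big]+(\ln2+1.92)\lambda+e^{-L}.$$
The bracket is convex and is nonpositive at $\tau=0$ and $\tau=\ln2$. Since $e^{-L}<0.1\lambda$, (11) follows.

For $\ln2\le\tau\le L$, use $r_x\le p$. The left side is then at most
$$\big[\psi(\tau)-\tfrac56\lambda(L-\tau)\big]+1.92\lambda .$$
This bracket is convex and is at most $1.18\lambda$ at both endpoints. Again (11) follows.

**Step 5: the rate.** Modify the strategy to use $x_0$ whenever $V_B\in S_0$. Since $x_0$ has the highest price in the support, Alice's surplus does not decrease. By maximality, neither does the rate. Apply (4) to the modified strategy, with $q'=(q+\delta_{x_0})/2$:
$$I(V_B;D|V_A=a)\le\ln2+\mathbb E\Big[\Big(\frac u\lambda+\ln\frac\nu\mu\Big)\mathbf 1\{V_B\notin S_0\}\Big]\le\ln2+\frac{\mathbb E r_D}\lambda+\frac1e .$$
The last step uses $\ln z\le z/e$ and $N\le1$.

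Now $\ln2+1/e<1.07$. Combining with (11) and averaging over $a$ gives
$$\Delta\le3.1\lambda-\frac{\lambda(R-1.07)}6<0 .\qquad∎$$

#### 5.3.2 The lower bound

We build two instances with the same small $\lambda$, each with a fixed valuation for Alice. The first gives Bob a lead. The second absorbs Alice's rate while also benefiting Bob.

**The first instance.** Take the measure $\nu_0$ of Lemma 2(b) whose only equality is at $p$. It has an atom at $p$. Let
$$a=(\tfrac14,\tfrac14,\tfrac12),\qquad b=(\tfrac14+\lambda W,\ \tfrac14-\lambda W,\ \tfrac12).$$
Then $(b-a)\cdot x=\lambda W(x_1-x_2)$. By (7), $\Lambda\le1$, and the only tight piece is $(1,0,\frac12-2\lambda p)$.

Lemma 1(b) supplies a prior for which always offering this piece is the unique maximizer. Its rate is zero. Bob's lead is $\lambda\ell$, where $\ell=\beta(\nu_0,p)-\alpha_p$ does not depend on $\lambda$. Taking $\theta,y$ near $1$ and $\delta$ small, we can make $\ell$ exceed any number below $2\ln2$.

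**The second instance.** Put $t=\lambda\ln4$, $P=(\frac12-t)/\lambda$ and $M=\lfloor e^P/4\rfloor$. The items are the points of $\{0,1\}^M$, and $a$ is the product Bernoulli$(t)$ law. Let $E_i$ be the set of points whose $i$-th coordinate is $1$.

Fix $\eta\in(0,1)$ and a grid $\frac12=c_1<\dots<c_r=1$. Put $g_0=0$, $g_r=1$, and $g_l=(1-\eta)4^{c_l-1}$ for $0<l<r$. Bob's valuations and their weights are
$$b_{i,l}=\frac1{2c_l}\,a(\cdot|E_i)+\Big(1-\frac1{2c_l}\Big)a(\cdot|E_i^c),\qquad\nu(b_{i,l})=\kappa(g_l-g_{l-1}),$$
where $\kappa=1/(e^P+(M-1)e^{-P})$. Thus $N=M\kappa\le1/4$. The piece $E_i$ is accepted exactly by the valuations with first index $i$, so it is tight.

We claim that, for small $\lambda$, every other piece has $\Lambda<1$. Let $x$ have value $t'=a\cdot x\le1/2$ and price $p'=\frac12-t'$. Put $\xi_i=a(\cdot|E_i)\cdot x$. Then
$$b_{i,l}\cdot x=\gamma_l\xi_i+(1-\gamma_l)t',\qquad 0<\gamma_l=\frac{1/(2c_l)-t}{1-t}\le\frac1{2c_l}.\tag{12}$$
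Let $J$ be the set of $i$ for which some $b_{i,l}$ accepts, and let $l(i)$ be the largest such $l$. Then
$$\Lambda(x)\le Ne^{-p'/\lambda}+4^{1-t'/t}\sum_{i\in J}g_{l(i)}.\tag{13}$$
By (12), $\xi_i\ge1/2$ for $i\in J$. Bessel's inequality for the independent events $E_i$ gives $\sum_it(\xi_i-t')^2\le t'$, so $|J|\,t\,p'^2\le t'$. There are four cases, with $o(1)$ referring to $\lambda\to0$.

*Case I: $p'\le\lambda$.* Here $\Lambda\le eN<1$.

*Case II: $p'>\lambda$ and $t'>1/4$.* Here $|J|\le\lambda^{-3}$, so (13) is at most $1/4+o(1)$.

*Case III: $8t<t'\le1/4$.* Here $|J|\le16t'/t$, so (13) is at most $1/4+128\cdot4^{-7}$.

*Case IV: $t'\le8t$.* Here $|J|\le128$, and the first term of (13) is $o(1)$. By (12), $\xi_i\ge c_{l(i)}-16t$ on $J$. Inclusion–exclusion gives $t'\ge t\sum_J\xi_i-|J|^2t^2$. So, with $z_i=4^{c_{l(i)}}\in[2,4]$,
$$\Lambda(x)\le\frac{\sum_J4g_{l(i)}}{\prod_Jz_i}+o(1).$$
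A sum of numbers that are all at least $2$ is at most their product. Hence the fraction is at most $1-\eta$ if no $l(i)$ equals $r$. It is at most $3/4$ if some $l(i)$ equals $r$ and $|J|\ge2$.

There remains $J=\{i\}$ with $l(i)=r$. Then $\frac12\le b_{i,r}\cdot x\le t'/(2t)$, so $t'\ge t$, with equality only for $x=E_i$. Moreover,
$$\Lambda(x)\le\kappa e^{p'/\lambda}+(N-\kappa)e^{-p'/\lambda}.$$
The right side is convex in $p'$, is below $1$ at $0$, and equals $1$ at $\frac12-t$. This proves the claim.

Take $q$ uniform on the pieces $E_i$, so that $Z_q=1/N$, and take the prior $\nu/N$. By Lemma 1(b), all maximizers have the same surpluses $A_2,B_2$ and the same rate $I_2=A_2/\lambda+\ln N$. As $\lambda\to0$, the acceptance probability tends to $1$ and $N\to1/4$. Hence
$$A_2\to\tfrac12,\qquad\lambda I_2\to\tfrac12,\qquad B_2\to\bar B:=\sum_l(g_l-g_{l-1})\Big(\frac1{2c_l}-\frac12\Big).$$
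With $\eta$ small and the grid fine, $\bar B$ is arbitrarily close to $\psi(\ln4)$. By Jensen's inequality, $2\psi(\ln4)\ge4^{-(1-\ln2)}>0.65$. So we may assume $2\bar B>0.65$.

**The mixture.** Put the two instances on disjoint sets of items, each set being worthless in the other instance. Play the second with probability $R/I_2$ and the first otherwise. Alice's valuation identifies the instance.

The combined maximizer has rate exactly $R$. So every selfish strategy at rate $R$ is a maximizer in both instances, and
$$\Delta/\lambda=\ell-R(1-2\bar B)+o(1)\ge\ell-0.35R+o(1).$$
For $R\le5.7\ln2$ we have $0.35R\le1.995\ln2$. Choosing $\ell>1.995\ln2$ and then $\lambda$ small gives $\Delta>0$. ∎

## 6 Proofs for Blind Spying

### 6.1 Proof of Theorem 3

Let $S$ be Alice's optimal blind surplus at rate $R$ in the game with side payments and $\mathcal X=[0,1]^m$. The main step is to show that she can obtain nearly the *combined* surplus of any strategy.

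**Lemma 3.** *Let $V_A,V_B$ be independent, and let $R$ exceed an absolute constant. Every blind strategy of rate at most $R$ satisfies*
$$\mathbb E|W|\le\big(1+O((\ln R/R)^{1/6})\big)S,$$
*with an absolute implied constant.*

The spy will answer the questions of randomly sampled copies of Alice until one more copy learns little. This adapts the conditioning argument of Montanari [11] and of Raghavendra and Tan [12]. To remove the dependence on $m$, we treat large and small coordinates separately, in the spirit of Gundy's decomposition of $L^1$-bounded martingales [13].

*Proof.* By concavity, rate $R'\ge R$ gives Alice at most $SR'/R$. If $S=0$, even full information gives her nothing, so $V_A=V_B$ and $W=0$. Otherwise, measure values in units of $S$ and put
$$X=\frac{V_A-\mathbb EV_A}{2S},\qquad Y=\frac{V_B-\mathbb EV_A}{2S},\qquad s=2x-\mathbf 1\in[-1,1]^m .$$
Then $W=(Y-X)\cdot s$ and $\mathbb EX=0$.

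A *message* is a finite random variable $T$ such that $(V_B,T)$ is independent of $V_A$. Its rate is $I(V_B;T)$. Let $[z]_\delta$ be $z$ rounded toward zero to a multiple of $\delta$. The geometric law maximizes entropy on the nonnegative integers for a given mean, so
$$H([Z]_\delta)\le\ln\big(2e(1+\mathbb E|Z|/\delta)\big).\tag{14}$$

**Step 1: an a priori bound.** Let $R\ge6$, let $T$ have rate at most $2R$, and let $h=h(T)\in[-1,1]^m$. We claim that
$$\mathbb E|Y\cdot h|\le4,\qquad\text{and hence}\qquad\mathbb E\big\|\mathbb E[Y|T]\big\|_1\le4.\tag{15}$$
Put $\zeta=\mathbb E|Y\cdot h|$, and append $v=[Y\cdot h]_1$ to the message. Alice offers $s=\operatorname{sign}(v)h$ at price $|v|-X\cdot s$, where $\operatorname{sign}(0)=0$. This price is at most $W$. By independence, she earns at least $\mathbb E|v|\ge\zeta-1$.

By (14), the rate is at most $2R+2+\zeta$. So $\zeta-1\le2+(2+\zeta)/R$, which gives $\zeta\le4$.

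**Step 2: sampling.** Consider any rule $s(V_A,U)$, where $U$ is a message of rate at most $R$. Put
$$Q=\mathbb E|(Y-X)\cdot s(V_A,U)| .$$
This covers every blind strategy, since Alice's random choices for all her valuations can be included in $U$ at no cost.

Fix $0<\epsilon\le1/8$, and put
$$\sigma_j=\mathbb E|X_j|,\quad\sigma=\sum_j\sigma_j,\quad\tau_j=\sigma_j/\epsilon,\quad\delta=\epsilon^2,\quad n=\lceil\epsilon^{-5}\rceil .$$
Let $r=(2n+1)\ln(2e(1+4/\delta))$, and assume $r\le R$. For a set $G$ of coordinates, $z_G$ denotes the vector $z$ with its other coordinates set to zero.

Start with $T_0=U$. Given $T_k$, let
$$M_k=\mathbb E[Y|T_k],\qquad G_k=\{j:|M_{k,j}|\ge\tau_j\}.$$
The spy draws a fresh independent copy $V^k$ of $V_A$, puts $s^k=s(V^k,U)$, and sets
$$T_{k+1}=\big(T_k,\ V^k,\ [Y\cdot s^k_{G_k}]_\delta,\ [Y\cdot s^k_{G_k^c}]_\delta\big).$$
By induction using (14) and (15), each rounded number costs at most $r/(2n+1)$, and (15) applies to $T_0,\dots,T_n$.

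Define the convex functions $H_j(z)=\max_{|g|\le1}(gz-\tau_jg^2)$, which satisfy $0\le H_j(z)\le|z|$. Since $M_k$ is a martingale, both $\mathbb E\|M_k\|_1$ and $\mathbb E\sum_jH_j(M_{k,j})$ are nondecreasing in $k$. Both lie in $[0,4]$. So at some step $k<n$, each increases by at most $8\epsilon^5$. Write $T,M,G$ for the objects at this step, and $M'=M_{k+1}$.

For $|z|<\tau_j$, the choices $g=z/(2\tau_j)\pm\epsilon^3$ give
$$H_j(z')\ge H_j(z)+\frac z{2\tau_j}(z'-z)+\epsilon^3|z'-z|-\epsilon^6\tau_j .$$
Use this off $G$, use Jensen's inequality on $G$, and take expectations. The linear terms vanish, so
$$\mathbb E\|(M'-M)_{G^c}\|_1\le(8+\sigma)\epsilon^2 .$$
Jensen's inequality off $G$, applied to the norm, gives
$$\mathbb E\|M'_G\|_1\le\mathbb E\|M_G\|_1+8\epsilon^5 .$$

Each of the two numbers that were rounded is within $2\delta$ of its conditional mean given $T_{k+1}$. Hence, for $s=s^k$,
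$$\mathbb E|(Y-M)\cdot s_{G^c}|\le(10+\sigma)\epsilon^2,\qquad\mathbb E|Y\cdot s_G|\le\mathbb E\|M_G\|_1+3\epsilon^2.\tag{16}$$
The triples $(V^k,V_B,T)$ and $(V_A,V_B,T)$ have the same law. So (16) also holds for Alice's actual cut $s=s(V_A,U)$, which we use from now on.

By independence, $\mathbb E|X\cdot s_G|\le\mathbb E\sum_{j\in G}\sigma_j\le\epsilon\,\mathbb E\|M\|_1\le4\epsilon$. Therefore
$$Q\le\mathbb E|(M-X)\cdot s_{G^c}|+\mathbb E\|M_G\|_1+(13+\sigma)\epsilon^2+4\epsilon.\tag{17}$$

**Step 3: a new division.** Let $h=\operatorname{sign}(M)_G$. The spy sends $T$ and $v=[Y\cdot h]_\delta$, at total rate at most $R+r$. Alice uses the cut
$$s'=\operatorname{sign}\big((M-X)\cdot s_{G^c}\big)\,s_{G^c}+h\in[-1,1]^m .$$
She estimates $W'=(Y-X)\cdot s'$ by
$$\widehat W=|(M-X)\cdot s_{G^c}|+v-X\cdot h .$$
Since $\mathbb E[X\cdot h]=0$ and $\mathbb E[Y\cdot h]=\mathbb E\|M_G\|_1$, inequalities (16) and (17) give
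$$\mathbb E|W'-\widehat W|\le(11+\sigma)\epsilon^2,\qquad\mathbb E\widehat W\ge Q-(14+\sigma)\epsilon^2-4\epsilon .$$

She sets the price $(1-\epsilon)\widehat W^+$. If Bob rejects a positive price, then $|W'-\widehat W|>\epsilon\widehat W$. So her surplus is always at least $(1-\epsilon)\widehat W-2|W'-\widehat W|/\epsilon$. Its expectation cannot exceed $1+r/R$, whence
$$(1-\epsilon)Q\le1+r/R+(33+3\sigma)\epsilon.\tag{18}$$

**Step 4: removing $\sigma$.** Inequality (18) holds for every rule. For the rule $s=-\operatorname{sign}(X)$, independence and (15) give $Q\ge\sigma+\mathbb EY\cdot\mathbb Es\ge\sigma-4$. With $\epsilon\le1/8$ and $r\le R$, inequality (18) then forces $\sigma\le20$.

So every rule has $Q\le1+O(\epsilon+r/R)$. Take $\epsilon=(\ln R/R)^{1/6}$. Then $r/R=O(\epsilon)$, and all the assumptions above hold once $R$ exceeds an absolute constant. ∎

*Proof of Theorem 3.* The two surpluses add up to at most $\mathbb E|W|$. In part (a) we have $A(R)=S$, so Lemma 3 gives the claim.

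For (b), we show that $A(R)\ge S/2$. Replace each division $(x,c)$ with $|c|\le1/2$ by the plain piece $x/2+(1/4+c/2)\mathbf 1$. This halves both surpluses. If $|c|>1/2$, both parties strictly prefer the same share, so Alice's surplus is negative and we use a safe division instead.

A plain strategy is also a strategy with side payments. Lemma 3 therefore gives
$$A(R)+B\le2\big(1+O((\ln R/R)^{1/6})\big)A(R),$$
which is (b). ∎

### 6.2 Proof of Proposition 1

Use the $2k$ items and admissible pieces of Section 5.2, and measure values in units of a small $\lambda$. Bob's valuation differs from the uniform one by $Y_i$ on item $2i-1$ and by $-Y_i$ on item $2i$. The $Y_i\in\{-1,1\}$ are independent, with $P(Y_i=1)=2/3$.

Alice has an independent uniform type $J\in\{1,\dots,k\}$. Her valuation differs from the uniform one by $-2.1$ on item $2J-1$ and by $2.1$ on item $2J$. Thus item $2J-1$ has $W\in\{1.1,3.1\}$, and every other odd-numbered item has $|W|=1$.

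We have $\sum_iI(Y_i;U)\le R$. By Pinsker's inequality, Alice's posterior probability of $Y_J=1$ is within $0.01$ of $2/3$ with probability $1-o(1)$ as $k\to\infty$, uniformly over strategies.

On this event her unique best response is to offer item $2J-1$ at price $1.1$. Indeed, a higher price earns at most $3.1(1/3+0.02)<1.1$, and any other piece earns at most $1$. A selfish strategy must use best responses, and all surpluses under them are bounded. Hence $A(R)=1.1+o(1)$, while $B\ge2(2/3-0.01)-o(1)>1.3$ for large $k$. ∎
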